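# Kalman Gradient Descent with an Arbitrary Model: Convergence under Misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kalman gradient descent (KGD) filters stochastic gradients as though the true gradient were a random walk. We ask how wrong the filter's model is allowed to be, and show that it can be arbitrary. For every Gaussian model whose gains are at least $\kappa>0$, KGD attains the non-convex rate of SGD up to a factor $O(1/\kappa)$, whatever the dimension, memory or stability of the model. The largest safe stepsize range is exactly $L\alpha<2/(1+\sqrt{1-\kappa})$. Robbins–Monro stepsizes always give convergence in mean square, but they give almost sure convergence for every model if and only if $\sum\alpha_t^2\log^2t<\infty$. For models chosen from the data, we find the exact error floor.

## 1 Introduction

Vuckovic (2018) proposed to run a Kalman filter on the gradient estimates of stochastic gradient descent (SGD) and to step along its output. His filter treats the gradient as a random walk. In reality the gradient moves only because the optimizer moves, so the model is wrong and the filter sits in a feedback loop. One could equally try trends, seasonal terms or long memory. Which of these models give a convergent optimizer?

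For general linear filters, the safe stepsize depends on the memory. If the gradient of $Lx^2/2$ is merely delayed by $d$ steps, stability requires $L\alpha<2\sin(\pi/(4d+2))$ (Levin & May, 1976). We show that Kalman filters have no such restriction. Our contributions are:

- A dimension-free convergence rate that holds for all models and depends on the model only through its smallest gain;
- Examples showing that the stepsize range and the dependence on the gain are sharp;
- The exact condition under which Robbins–Monro stepsizes give almost sure convergence for all models;
- The exact error floor when the model depends on past gradients.

Section 2 defines the algorithm, Section 3 states the main results, and Section 4 extends them. Section 5 reviews earlier work, Section 6 gives examples, and Section 7 concludes. The proofs are in Appendix A.

## 2 Problem Setup

We minimize $f:\mathbb R^n\to\mathbb R$ from a deterministic point $x_0$. At time $t$ we observe $y_t=g_t+\varepsilon_t$, where $g_t=\nabla f(x_t)$. We write $|\cdot|$ for the Euclidean norm and $\mathcal F_t$ for the $\sigma$-field generated by $y_0,\dots,y_{t-1}$. The stepsizes $\alpha_t$ are always deterministic, positive and non-increasing.

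**Assumption 1.** The gradient $\nabla f$ is $L$-Lipschitz, and $\Delta:=f(x_0)-\inf f<\infty$.

**Assumption 2.** $E[\varepsilon_t\mid\mathcal F_t]=0$ and $E[|\varepsilon_t|^2\mid\mathcal F_t]\le\sigma^2$.

### 2.1 Linear Dynamics

A **model** is any centered real Gaussian sequence $(\theta_t)_{t\ge0}$, observed as
$$Y_t=\theta_t+\nu_t .$$
Here the $\nu_t$ are i.i.d. $\mathcal N(0,1)$ and independent of $\theta$. Unit variance is only a normalization. We identify the model with the infinite covariance matrix $\Sigma$ of $\theta$.

Every linear Gaussian system $z_{t+1}=A_tz_t+w_t$, $\theta_t=C_tz_t$, with centered initial state defines a model, whether or not it is stable or observable. In Vuckovic's system, each gradient coordinate is a random walk with increment variance $\sigma_Q/\sigma_R$ in our units. We assume no relation between the model and the actual sequence $g_t$.

### 2.2 Kalman Filtering

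The Kalman filter computes
$$E[\theta_t\mid Y_0,\dots,Y_t]=\sum_{s\le t}F_{ts}Y_s ,$$
where $F$ is a deterministic lower triangular matrix. Its **gains** are $k_t=F_{tt}$, and they satisfy $1/(1-k_t)=\operatorname{Var}(Y_t\mid Y_0,\dots,Y_{t-1})$. Applying $F$ to each coordinate of the observed gradients gives the **KGD dynamics**
$$v_t=(Fy)_t,\qquad x_{t+1}=x_t-\alpha_tv_t. \tag{1}$$

Some non-degeneracy is needed, since $\Sigma=0$ gives $F=0$.

**Assumption 3.** There is $\kappa\in(0,1)$ with $k_t\ge\kappa$ for all $t$. We write $\rho=\sqrt{1-\kappa}$.

This holds with $\kappa=q/(1+q)$ whenever each $\theta_t$ receives fresh noise of variance at least $q>0$.

## 3 Analysis

We first isolate a property shared by all Kalman filters, and then use it to study (1).

### 3.1 Filtering

Write $A^{(m)}$ for the section of an infinite matrix $A$ with indices $0,\dots,m$. Call $W$ a *causal contraction* if it is lower triangular, has positive diagonal, and every $W^{(m)}$ has operator norm at most one.

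**Lemma 1 (Filter Structure).** A matrix $F$ is the filter of a model if and only if $F=I-\operatorname{diag}(W)W$ for a causal contraction $W$. The correspondence is $W^{(m)\top}W^{(m)}=(I+\Sigma^{(m)})^{-1}$. Consequently, for every sequence $u$ and all positive non-increasing weights $\alpha_t$,
$$\sum_{t<T}\alpha_t\frac{|u_t-(Fu)_t|^2}{1-k_t}\le\sum_{t<T}\alpha_t|u_t|^2. \tag{2}$$

*Proof.* See Appendix A.1. ∎

Inequality (2) is a form of the classical return-difference inequality. Our results concern its consequences for the noisy nonlinear loop (1).

### 3.2 Optimization

**Theorem 1 (Convergence for Every Model).** Suppose Assumptions 1–3 hold, and that $L\alpha_0\le2(1-\delta)/(1+\rho)$ for some $\delta\in(0,\frac12]$. Put $\eta=\delta/20$. Then for every $T$,
$$\sum_{t<T}\alpha_tE|\nabla f(x_t)|^2\le\frac3\kappa\left(\frac\Delta\eta+\frac{L\sigma^2}{\eta^3}\sum_{t<T}\alpha_t^2\right). \tag{3}$$

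*Proof.* See Appendix A.2. ∎

The constant stepsize $\alpha=\min\{1/(2L),\sqrt{\Delta/(L\sigma^2T)}\}$ does not depend on the model. It gives, with an absolute constant $C$,
$$\frac1T\sum_{t<T}E|\nabla f(x_t)|^2\le\frac C\kappa\left(\frac{L\Delta}T+\sqrt{\frac{L\Delta\sigma^2}T}\right).$$
Up to the factor $C/\kappa$, this is the rate of SGD (Ghadimi & Lan, 2013), which is minimax optimal (Arjevani et al., 2023). We have not optimized the constants.

The difficulty is that the filtered noise is correlated with $x_t$, and the filter may release old noise at any later time. We avoid estimating these correlations. Instead, we show that the gradient sequence lies close to a *deterministic* subspace with about $L\sum\alpha_t$ dimensions per coordinate. The noise has little energy in any such subspace, and this remains true after the subspace is moved by $F^\top$.

**Theorem 2 (Sharpness).** Let $f(x)=Lx^2/2$ on $\mathbb R$, let $x_0\ne0$, and fix $\kappa\in(0,1)$. In (a) and (b), take $\sigma=0$ and a constant stepsize $\alpha$.

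(a) If $L\alpha\ge2/(1+\rho)$, then $x_t\not\to0$ for some model with a one-dimensional state and all gains equal to $\kappa$.

(b) If $2/(1+\rho)<L\alpha<2$, then $x_t$ is unbounded for some model with all gains equal to $\kappa$, a time-invariant filter, and $\Sigma$ bounded on $\ell^2$.

(c) If $\kappa\le\frac12$, there is an instance of Theorem 1 with $\delta=\frac12$ in which
$$\sum_{t\ge0}\alpha_tE|g_t|^2\ge\frac1{16\kappa}\Big(\Delta+L\sigma^2\sum_{t\ge0}\alpha_t^2\Big).$$

*Proof.* See Appendix A.3. ∎

The factor $1/\kappa$ disappears when the model contains Vuckovic's random walk, regardless of what else it contains.

**Proposition 1 (Models with a Random Walk Component).** Suppose Assumptions 1 and 2 hold. Let $\theta_t=\theta_t'+\sum_{s\le t}\omega_s$, where $\theta'$ is any model and the $\omega_s$ are i.i.d. $\mathcal N(0,q)$, independent of $\theta'$. If $L\alpha_0\le\min\{q,\frac12\}$, then with an absolute constant $C$,
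$$\sum_{t<T}\alpha_tE|g_t|^2\le C\Big(\Delta+L\sigma^2\sum_{t<T}\alpha_t^2\Big).$$

*Proof.* See Appendix A.2. ∎

### 3.3 Almost Sure Convergence

**Assumption 4.** $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$.

For plain SGD, these Robbins–Monro conditions imply $g_t\to0$ almost surely (Bertsekas & Tsitsiklis, 2000). For KGD they fall short by exactly two logarithms.

**Theorem 3 (Exact Stepsize Condition).** Suppose Assumptions 1–4 hold.

(a) For every model, $E|\nabla f(x_t)|^2\to0$.

(b) For every model, $\nabla f(x_t)\to0$ almost surely, provided that
$$\sum_t\alpha_t^2\log^2(t+2)<\infty. \tag{4}$$

(c) For each $\kappa$ there is a single model, with a time-invariant filter and $\Sigma$ bounded on $\ell^2$, with the following property. Whenever (4) fails and $\sigma>0$, there is independent symmetric noise for which KGD on $f(x)=Lx^2/2$, started at $0$, almost surely fails to converge to $0$. For $\alpha_t=(t+2)^{-1/2}\log^{-3/4}(t+2)$, the noise can be taken i.i.d.

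*Proof.* See Appendix A.2 for (a) and (b), and Appendix A.3 for (c). ∎

## 4 Extensions

We consider models that couple the coordinates, and models that depend on the data.

### 4.1 Matrix Gains

Let $\theta_t$ be an arbitrary centered Gaussian sequence in $\mathbb R^n$, observed in $\mathcal N(0,I)$ white noise. The gains are now symmetric matrices $K_t=F_{tt}$.

**Proposition 2.** Suppose $K_t\succeq\kappa I$. Then Theorem 3(a) and (b) hold, and Theorem 1 holds with $n\sigma^2$ in place of $\sigma^2$. If $E[\varepsilon_t\varepsilon_t^\top]\preceq(\sigma^2/n)I$, Theorem 1 holds unchanged.

*Proof.* See Appendix A.2. ∎

### 4.2 Data-Dependent Models

Vuckovic (2018, Section 4.1) sets aside the analysis of random transition matrices. Call a scalar model **adaptive** if $\Sigma^{(t)}$ is $\mathcal F_t$-measurable for every $t$, with $F$ computed from the realized $\Sigma$ as in Lemma 1. This amounts to running the Kalman recursions with system matrices chosen from past gradients.

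Without noise, Theorem 1 applies to the realized model, so adaptivity is harmless. With noise, it can turn descent into ascent.

**Theorem 4 (Error Floor of Adaptive Models).** Suppose Assumptions 1–4 hold.

(a) For every adaptive model, almost surely,
$$\liminf_{t\to\infty}|\nabla f(x_t)|^2\le(1-\kappa)\sigma^2 .$$

(b) Let $0<b<\sigma\sqrt{1-\kappa}$ and $f(x)=b\sqrt{1+x^2}$, and let $\varepsilon_t=\pm\sigma$ be i.i.d. fair signs. There is an adaptive model with all gains equal to $\kappa$ for which $f(x_t)\to\infty$ and $f'(x_t)\to b$ almost surely.

*Proof.* See Appendix A.2 for (a) and Appendix A.3 for (b). ∎

## 5 Related Work

Vuckovic (2018) treats the random walk model. His conclusion is $\liminf E|g_t|^2=0$ for objectives with three bounded derivatives. Casgrain (2019) derives optimizers from more general state-space models of the gradient. His rates are in continuous time, for convex objectives, under the law that defines the filter.

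Exponential averaging is known to match the rate of SGD, with better constants than ours (Liu, Gao & Yin, 2020). Yarotsky and Velikanov (2024) study methods with several memory vectors on quadratic problems. Zhang et al. (2024) allow general recursive filters and non-convex objectives, but they assume bounded gradients and a lower bound on the autocorrelation of the gradients along the trajectory.

The closest result to Theorem 1 that we know is due to Koloskova et al. (2023). They allow arbitrary linear correlations in the noise but leave the gradient unfiltered, and they remark that general linear combinations of gradients are poorly understood even without noise. We borrow their use of time windows of length about $1/(L\alpha)$.

Lemma 1 is classical in substance. It goes back to Kalman's (1964) return-difference inequality, and Hassibi and Kailath (2001) give model-independent energy bounds for the Kalman filter. Given the lemma, the noiseless case of Theorem 1 is a standard kind of passivity argument. Moalemi and Forbes (2026) use passivity for deterministic momentum methods.

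Condition (4) is the Rademacher–Menshov condition from the theory of orthogonal series. We are not aware of an earlier setting in which it is necessary for a gradient method. Our counterexample combines Fejér's classical polynomials with rare large shocks, which Nguyen et al. (2026) use to show that stepsize conditions for unfiltered stochastic approximation are sharp. Finally, Theorem 4(b) is in the spirit of the counterexamples to Adam by Reddi, Kale and Kumar (2018).

## 6 Examples

### 6.1 Trends and Long Memory

Proposition 1 covers a stochastic level plus any independent trend, seasonal or autoregressive components. Theorem 1 covers every stationary model with a spectral density that is not almost everywhere zero, because the Kolmogorov–Szegő formula bounds its gains below. Fractional Gaussian noise is one such model.

The proofs of Theorem 1 and Theorem 3(a),(b) use only that $F$ is lower triangular with $\|I-F^{(m)}\|\le\rho<1$. They therefore also cover mixtures of exponential moving averages. An average with gain $k$ has $\|I-F\|=2(1-k)/(2-k)$. Mixing uniformly over $k\in(0,1)$ gives $\rho=2-2\log2$ and
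$$v_t=\sum_{j\le t}\frac{y_{t-j}}{(j+1)(j+2)} .$$
This method has infinite mean delay and still attains the rate of SGD.

### 6.2 Variance on a Quadratic

Let $f(x)=\lambda x^2/2$ with $\lambda>0$, and suppose $E\varepsilon_t^2=\sigma^2$. SGD with constant stepsize $a$ has limiting variance $V(a)=a\sigma^2/(\lambda(2-a\lambda))$. No model can change this by more than a rescaling of the stepsize would.

**Proposition 3.** Under Assumptions 2 and 3, with a constant stepsize satisfying $\lambda\alpha<2/(1+\rho)$,
$$V((1-\rho)\alpha)\le\liminf_{T\to\infty}Ex_T^2\le\limsup_{T\to\infty}Ex_T^2\le V((1+\rho)\alpha).$$

*Proof.* See Appendix A.3. ∎

## 7 Conclusions

The convergence of KGD does not depend on its model being right. Any model fixed in advance, with gains bounded below, gives the rate of SGD over a stepsize range containing $(0,1/L]$. Almost sure convergence requires slightly faster decay of the stepsizes, and fitting the model to the data can prevent convergence. Our results do not cover variants that pass the filtered gradient to a second optimizer, such as RMSProp.

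## A Proofs

### A.1 Filtering Proofs

Fix $T$. Put $c_m=\alpha_m-\alpha_{m+1}\ge0$ for $m<T-1$, and $c_{T-1}=\alpha_{T-1}$. For any numbers $b_t$,
$$\sum_{t<T}\alpha_tb_t=\sum_{m<T}c_m\sum_{t\le m}b_t. \tag{5}$$

**Proof of Lemma 1.** Let $W^{(m)}$ be the inverse of the lower Cholesky factor of $I+\Sigma^{(m)}$. These matrices are the sections of one matrix $W$. It is a causal contraction, because $W^{(m)\top}W^{(m)}=(I+\Sigma^{(m)})^{-1}\preceq I$.

Given $Y=(Y_0,\dots,Y_m)$, the conditional mean of $(\nu_0,\dots,\nu_m)$ is $W^{(m)\top}W^{(m)}Y$. Its last coordinate is
$$Y_m-(FY)_m=W_{mm}(WY)_m .$$
Hence $F=I-\operatorname{diag}(W)W$ and $W_{tt}^2=1-k_t$. Conversely, a causal contraction $W$ arises in this way from $\Sigma=W^{-1}W^{-\top}-I$, whose sections are positive semidefinite.

The $t$-th fraction in (2) equals $|(Wu)_t|^2$. This proves (2) for unit weights, and (5) gives the general case. ∎

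We will often use the following special case. Let $W(\zeta)$ be analytic in the unit disc, with real coefficients, $|W|\le1$ and $W(0)=\rho$. Its Toeplitz matrix is a causal contraction. Therefore
$$F(\zeta)=1-\rho W(\zeta) \tag{6}$$
is the transfer function of a time-invariant Kalman filter with all gains equal to $\kappa$. If $1/W$ is bounded, then $\Sigma$ is bounded on $\ell^2$.

For square-integrable random sequences, define $\langle u,w\rangle=E\sum_{t<T}\alpha_tu_t^\top w_t$, with norm $\|\cdot\|$. Let $F^*$ be the adjoint of $F$ in this inner product.

**Lemma 2.** Under Assumption 3, $\|F\|\le1+\rho$, and for every $u$,
$$\langle u,Fu\rangle\ge\frac\kappa2\|u\|^2,\qquad\max\{\|Fu\|^2,\|F^*u\|^2\}\le(1+\rho)\langle u,Fu\rangle .$$

*Proof.* By (2), $\|I-F\|\le\rho$. This gives the first two claims, since $1-\rho\ge\kappa/2$. Expanding $\|u-Fu\|^2\le\rho^2\|u\|^2$ gives
$$2\langle u,Fu\rangle\ge\|Fu\|^2+(1-\rho^2)\|u\|^2\ge\Big(1+\frac{1-\rho}{1+\rho}\Big)\|Fu\|^2=\frac{2\|Fu\|^2}{1+\rho}.$$
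The same argument applies to $F^*$, because $\|I-F^*\|\le\rho$. ∎

In particular, Lemma 2 holds for deterministic sequences with unit weights, where $F^*=F^\top$.

**Lemma 3 (Filtered Noise).** Suppose Assumptions 2 and 3 hold.

(a) For deterministic scalars $b_t$, we have $E\big|\sum_{t<T}b_t(F\varepsilon)_t\big|^2\le4\sigma^2\sum_{t<T}b_t^2$.

(b) Partition $\{0,\dots,T-1\}$ into deterministic intervals $I_j$ with left endpoints $0=t_0<t_1<\cdots$. Let $u$ be any square-integrable random sequence that is constant on each $I_j$ and deterministic on $I_0$. Then
$$\langle u,F\varepsilon\rangle^2\le2\sigma^2\langle u,Fu\rangle\sum_{j\ge1}\alpha_{t_j}.$$

*Proof.* (a) The $\varepsilon_s$ are uncorrelated, so the left side is $\sum_s(F^\top b)_s^2E|\varepsilon_s|^2$. Now use $|F^\top b|\le2|b|$.

(b) Fix $m<T$ and restrict all sequences to $\{0,\dots,m\}$. Let $(\cdot,\cdot)_m$ and $|\cdot|_m$ denote the unweighted inner product and norm, without expectation. Let $\Pi_m$ be the orthogonal projection onto the span of the vectors $F^{(m)\top}\mathbf 1_{I_j}$ with $j\ge1$, applied to each coordinate. It is deterministic and has rank at most $N_m=\#\{j\ge1:t_j\le m\}$. Hence
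$$E|\Pi_m\varepsilon|_m^2=\sum_{t\le m}(\Pi_m)_{tt}E|\varepsilon_t|^2\le\sigma^2N_m .$$
The sequence $(I-\Pi_m)F^{(m)\top}u$ depends only on the value of $u$ on $I_0$, so it is deterministic. Since $E\varepsilon=0$,
$$E(u,F\varepsilon)_m=E(F^{(m)\top}u,\Pi_m\varepsilon)_m .$$
By Lemma 2, $|F^{(m)\top}u|_m^2\le2(u,Fu)_m$ for every realization. Summing with the weights $c_m$ and applying Cauchy–Schwarz gives
$$\langle u,F\varepsilon\rangle^2\le\Big(2\sum_mc_mE(u,Fu)_m\Big)\Big(\sigma^2\sum_mc_mN_m\Big).$$
By (5), the two sums equal $\langle u,Fu\rangle$ and $\sum_{j\ge1}\alpha_{t_j}$. ∎

### A.2 Stochastic Optimization Proofs

By induction and (2), all the iterates are square-integrable.

**Proof of Theorem 1.** Write $S^2=L\sigma^2\sum_{t<T}\alpha_t^2$, and note that $\eta\le1/40$.

*Step 1: windows.* Partition $\{0,\dots,T-1\}$ from the left. Let $I_j$ be the longest interval starting at $t_j$ whose weight $a_j=\sum_{t\in I_j}\alpha_t$ satisfies $La_j\le\eta$. If $L\alpha_{t_j}>\eta$, let $I_j=\{t_j\}$. In both cases,
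$$La_j\le2(1-\delta)/(1+\rho). \tag{7}$$
If $I_j$ is not the last window, then $L(a_j+\alpha_{t_{j+1}})>\eta$ and $\alpha_{t_{j+1}}\le a_j$. Thus $La_j>\eta/2$, and
$$\alpha_{t_{j+1}}\le\frac{2L}\eta a_j\alpha_{t_{j+1}}\le\frac{2L}\eta\sum_{t\in I_j}\alpha_t^2 .$$
Summing over $j$ gives
$$\sigma^2\sum_{j\ge1}\alpha_{t_j}\le2S^2/\eta. \tag{8}$$
Define $\bar g_t=g_{t_j}$ for $t\in I_j$, and put
$$d=g-\bar g,\qquad p=Fg,\qquad D=\langle\bar g,F\bar g\rangle^{1/2}.$$
Lemma 2 gives
$$\|p\|\le\sqrt{1+\rho}\,D+(1+\rho)\|d\|. \tag{9}$$

*Step 2: variation within windows.* On singleton windows $d$ vanishes. On the other windows $La_j\le\eta$, and
$$|d_t|\le L\Big|\sum_{s=t_j}^{t-1}\alpha_sp_s\Big|+L\Big|\sum_{s=t_j}^{t-1}\alpha_s(F\varepsilon)_s\Big|. \tag{10}$$
The square of the first term is at most $L^2a_j\sum_{I_j}\alpha_s|p_s|^2$. By Lemma 3(a), the mean square of the second is at most $4L^2\sigma^2\sum_{I_j}\alpha_s^2$. Therefore $\|d\|\le\eta\|p\|+2\sqrt\eta\,S$. Inserting (9) gives $(1-2\eta)\|d\|\le\sqrt2\,\eta D+2\sqrt\eta\,S$, and so
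$$\sqrt2\,\|d\|\le3\eta D+S/2. \tag{11}$$

*Step 3: displacement across windows.* Let $R^2=\frac L2\sum_jE\big|\sum_{I_j}\alpha_tv_t\big|^2$. Split $v=p+F\varepsilon$. Cauchy–Schwarz, (7) and Lemma 3(a) give
$$R\le\sqrt{\frac{1-\delta}{1+\rho}}\,\|p\|+\sqrt2\,S .$$
Using (9), then (11) and $\sqrt{1-\delta}\le1-10\eta$, we obtain
$$R\le\sqrt{1-\delta}\,D+\sqrt2\,\|d\|+\sqrt2\,S\le(1-7\eta)D+2S. \tag{12}$$

*Step 4: descent.* Apply the inequality $f(x')\le f(x)+\nabla f(x)^\top(x'-x)+\frac L2|x'-x|^2$ across each window and sum. This gives $\langle\bar g,v\rangle\le\Delta+R^2$. Now $v=F\bar g+Fd+F\varepsilon$. Lemma 2, Lemma 3(b) and (8) give
$$|\langle\bar g,Fd\rangle|\le\|F^*\bar g\|\,\|d\|\le\sqrt2\,D\|d\|,\qquad|\langle\bar g,F\varepsilon\rangle|\le2DS/\sqrt\eta .$$
Combining these bounds with (11) and (12),
$$D^2\le\Delta+(1-7\eta)D^2+4DS+4S^2+3\eta D^2+\tfrac12DS+2DS/\sqrt\eta .$$
Since $9/2\le1/\sqrt\eta$, it follows that
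$$4\eta D^2\le\Delta+\frac{3DS}{\sqrt\eta}+4S^2\le\Delta+3\eta D^2+\Big(\frac3{4\eta^2}+4\Big)S^2 .$$
Hence $D^2\le M:=\Delta/\eta+S^2/\eta^3$.

Since $S\le\eta^{3/2}\sqrt M$, inequality (11) gives $\|d\|\le3\eta\sqrt M$. Lemma 2 and (9) now yield
$$\|\bar g\|^2\le2M/\kappa,\qquad\|p\|^2\le3M,\qquad\|g\|^2\le(\|\bar g\|+\|d\|)^2\le3M/\kappa. \tag{13}$$
The last bound is (3). ∎

**Proof of Proposition 1.** Let $J$ be the lower triangular matrix of ones. Then $\Sigma^{(m)}\succeq qJJ^\top$, so $W^{(m)\top}W^{(m)}\preceq q^{-1}J^{-\top}J^{-1}$. By Lemma 1 and (5),
$$\|g-p\|^2\le\|Wg\|^2\le\frac1q\Big(\alpha_0|g_0|^2+\sum_{1\le t<T}\alpha_tE|g_t-g_{t-1}|^2\Big).$$
We have $|g_0|^2\le2L\Delta$ and $|g_{t+1}-g_t|\le L\alpha_t|v_t|$. Lemma 3(a) gives $E|v_t|^2\le2E|p_t|^2+8\sigma^2$. Since $L\alpha_0\le\min\{q,\frac12\}$,
$$\|g-p\|^2\le2\Delta+L\sum_{t<T}\alpha_t^2E|v_t|^2\le2\Delta+\|p\|^2+8S^2 .$$
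Finally, (13) with $\delta=\frac12$ gives $\|p\|^2\le3M$, which does not involve $\kappa$. ∎

**Proof of Theorem 3(a) and (b).** Run the proof of Theorem 1 with $\delta=\frac12$. The finitely many times with $L\alpha_t>\frac12$ are singleton windows. Move their finite contribution from $R^2$ into $\Delta$. All other windows satisfy (7), so (13) holds with $M$ bounded uniformly in $T$.

The partitions for different $T$ are truncations of one partition into finite windows, each with $La_j>\eta/2$. Letting $T\to\infty$ in (13) gives
$$\sum_jE|g_{t_j}|^2<\infty,\qquad\sum_t\alpha_tE|p_t|^2<\infty .$$
Thus $\bar g_t$ and the first term of (10) tend to zero, both in mean square and almost surely. The second term of (10) tends to zero in mean square by Lemma 3(a). This proves (a).

For (b) we use the Rademacher–Menshov theorem for quasi-orthogonal systems (Kac, Salem & Zygmund, 1948). It applies to random variables $Z_t$ with $E|\sum b_tZ_t|^2\le K\sum b_t^2$ for all finite sequences $b$. It states that $\sum\alpha_tZ_t$ converges almost surely under (4). By Lemma 3(a), it applies to each coordinate of $Z=F\varepsilon$. So the second term of (10) also tends to zero almost surely. ∎

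**Proof of Proposition 2.** Order the scalar observations by time and take the Cholesky factor as before. Then $u_t-(Fu)_t=W_{tt}^\top(Wu)_t$, where the diagonal blocks satisfy $W_{tt}^\top W_{tt}=I-K_t\preceq\rho^2I$. Hence $\|I-F\|\le\rho$, and Lemma 2 holds.

Suppose $E[\varepsilon_t\varepsilon_t^\top]\preceq(\sigma^2/n)I$. The stacked noise then has covariance at most $(\sigma^2/n)I$. In Lemma 3(a), each of the $n$ coordinates contributes at most $(4\sigma^2/n)\sum b_t^2$. In Lemma 3(b), project onto the image under $F^{(m)\top}$ of all window-constant sequences that vanish on $I_0$. This space has dimension at most $nN_m$. Both bounds are therefore unchanged, and the proofs above use nothing else about $F$.

Assumption 2 implies the covariance condition with $n\sigma^2$ in place of $\sigma^2$. ∎

**Proof of Theorem 4(a).** Inequality (2) holds for every realization of the model. Put $r=1-\kappa$ and $r_t=1-k_t\le r$, and define
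$$X_t=|y_t|^2-\frac{|y_t-v_t|^2}{r_t}-\frac2r\,g_t^\top v_t .$$
By (2) with weights $\alpha_t^2$, we have $\sum_{t<T}\alpha_t^2|v_t|^2\le4\sum_{t<T}\alpha_t^2|y_t|^2$. Smoothness then gives $\sum_{t<T}\alpha_tg_t^\top v_t\le\Delta+2L\sum_{t<T}\alpha_t^2|y_t|^2$. Together with (2), this shows that
$$U_T:=\frac{2\Delta}r+\sum_{t<T}\alpha_t\Big(X_t+\frac{4L}r\alpha_t|y_t|^2\Big)\ge0 .$$
Each $U_T$ is integrable, again by (2).

Write $y_t-v_t=r_t(e_t+\varepsilon_t)$, where $r_t$ and $e_t$ are $\mathcal F_t$-measurable. Maximizing over $e_t$,
$$\begin{aligned}E[X_t\mid\mathcal F_t]&\le(1-r_t)\sigma^2+\Big(1-\frac2r\Big)|g_t|^2+r_t\Big(\frac2rg_t^\top e_t-|e_t|^2\Big)\\&\le\sigma^2+\Big(1-\frac2r\Big)|g_t|^2+r_t\Big(\frac{|g_t|^2}{r^2}-\sigma^2\Big).\end{aligned}$$
When $|g_t|^2\ge r\sigma^2$, the last bracket is non-negative and we may replace $r_t$ by $r$. The bound becomes $-\frac\kappa r(|g_t|^2-r\sigma^2)$.

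Fix $\gamma>0$. On the event $|g_t|^2\ge r\sigma^2+\gamma$, we also have
$$E[|y_t|^2\mid\mathcal F_t]\le(1+2\sigma^2/\gamma)(|g_t|^2-r\sigma^2).$$
Since $\alpha_t\to0$, on this event $E[U_{t+1}-U_t\mid\mathcal F_t]\le-\kappa\gamma\alpha_t/(2r)$ for all $t$ beyond a deterministic time $t^*$.

For $s\ge t^*$, let $\tau$ be the first $t\ge s$ with $|g_t|^2<r\sigma^2+\gamma$. Stopping the non-negative process $U$ at $\tau$ gives
$$E\sum_{s\le t<\tau}\alpha_t\le\frac{2r}{\kappa\gamma}EU_s<\infty .$$
As $\sum\alpha_t=\infty$, the time $\tau$ is almost surely finite. Since $s$ and $\gamma$ are arbitrary, the claim follows. ∎

### A.3 Miscellaneous Proofs

**Proof of Theorem 2.** Put $h=L\alpha$. For a time-invariant filter and no noise, the series $X(\zeta)=\sum x_t\zeta^t$ satisfies
$$\chi(\zeta)X(\zeta)=x_0,\qquad\chi(\zeta)=1-\zeta+h\zeta F(\zeta).$$

(a) Take $\theta_t=(-1/\rho)^t\theta_0$ with $\operatorname{Var}\theta_0=\kappa/\rho^2$. At every step the predicted variance is $\kappa/\rho^2$, and the gain and the filtered variance both equal $\kappa$. So $v_t=-\rho v_{t-1}+\kappa y_t$, that is, $F(\zeta)=\kappa/(1+\rho\zeta)$.

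Then $\chi(0)=1$ and $\chi(-1)=2-h(1+\rho)\le0$. The rational function $X$ therefore has a pole in $[-1,0)$, and its coefficients cannot tend to zero.

(b) The function $\varphi(\zeta)=\rho^{(1+\zeta)/(1-\zeta)}$ maps the unit disc onto the punctured disc. Choose $\zeta_*\ne0$ with $\varphi(\zeta_*)=(1-2/h)/\rho\in(-1,0)$, and choose $r\in(|\zeta_*|,1)$. In (6), take $W(\zeta)=\varphi(r\zeta^N)$ with $N$ even. Then $1/W$ is bounded.

As $N\to\infty$, locally uniformly in $\operatorname{Re}s<0$,
$$\chi(-e^{s/N})\to2-h+h\rho\,\varphi(re^s).$$
The limit is non-constant and vanishes where $re^s=\zeta_*$. By Hurwitz's theorem, $\chi$ has a zero in the open disc for large $N$. So $X$ is not analytic in the disc, and $x_t$ is unbounded.

(c) Choose a diagonal $\Sigma$ with $k_0=\frac12$ and $k_t=\kappa$ for $t\ge1$. Let $\alpha_t=1/(2L(t+1))$, so that $\sum\alpha_t^2\le2\alpha_0^2$. Let $\varepsilon_0=\pm\sigma$ be a fair sign, and let the later noise vanish. Then
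$$Ef(x_1)=\tfrac9{16}\Delta+\tfrac18L\alpha_0^2\sigma^2 .$$
Afterwards $x_t\to0$, and convexity gives $f(x_t)-f(x_{t+1})\le\kappa\alpha_tg_t^2$. Summing over $t\ge1$ proves the claim. ∎

**Proof of Theorem 3(c).**

*Step 1: the model.* Let $\ell_i=2^{2^i}$ for $i\ge1$, and define
$$\Phi_i(\zeta)=\zeta^{2\ell_{i+1}}\sum_{\ell_i<j\le\ell_{i+1}}\frac{\zeta^j-\zeta^{-j}}j,\qquad\Phi=\sum_{i\ge1}\Phi_i .$$
The exponents of $\Phi_i$ lie in $[\ell_{i+1},3\ell_{i+1}]$, and these ranges are disjoint. At the points of the unit circle with argument $\pm\omega$, where $0<\omega\le\pi$, we have $|\Phi_i|=2\big|\sum_j\sin(j\omega)/j\big|$.

We bound these sine sums together. The terms with $j\le1/\omega$ contribute at most $1$ in total. By summation by parts, a range of terms beginning at $j=a$ contributes at most $\pi/(a\omega)$. The first remaining range thus contributes at most $\pi$. Each later range begins at some $\ell_i+1$ with $\ell_i>1/\omega$. Since $\ell_{i+1}\ge4\ell_i$, together they contribute at most $4\pi/3$.

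Hence $\sum_i|\Phi_i|\le2(1+7\pi/3)<17$ on the circle. Applying the maximum principle to the partial sums gives $|\Phi|\le17$ in the disc. Put $c=\rho(1-\rho)/17$ and $W=\rho+c\Phi$, so that $\rho^2\le|W|\le1$. By (6), $F=\kappa-\rho c\Phi$ is the filter of a model with bounded $\Sigma$.

*Step 2: a shock is amplified by a logarithm.* The dynamics are linear, so $x_t=\sum_sG_{ts}\varepsilon_s$ with $G$ deterministic. Here $G_{ts}=0$ for $t\le s$, and
$$G_{t+1,s}-G_{ts}=-\alpha_tF_{ts}-L\alpha_t(FG_{\cdot s})_t. \tag{14}$$
For large $s$, choose $i$ with $\ell_{i+1}\le\sqrt s<\ell_{i+2}$. Put
$$N=3\ell_{i+1}+1\le4\sqrt s\le s,\qquad\Gamma_s=\max_{s\le t\le s+N}|G_{ts}| .$$
Sum (14) over the consecutive times $t=s+2\ell_{i+1}+j$ with $\ell_i<j\le\ell_{i+1}$. The left side telescopes and has absolute value at most $2\Gamma_s$.

At these times $F_{ts}=-\rho c/j$. Since $\ell_i^4>\sqrt s$, the first term on the right contributes at least
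$$\rho c\,\alpha_{2s}\sum_{\ell_i<j\le\ell_i^2}\frac1j\ge\frac{\rho c}2\alpha_{2s}\log\ell_i\ge\frac{\rho c}{16}\alpha_{2s}\log s .$$
By Cauchy–Schwarz and $\|F\|\le2$, the second term contributes at most $2L\alpha_sN\Gamma_s\le8L\alpha_s\sqrt s\,\Gamma_s$ in absolute value. The sequence $\alpha_s^2$ is monotone and summable, so $s\alpha_s^2\to0$. This contribution is therefore at most $\Gamma_s$ for large $s$, and
$$\Gamma_s\ge\gamma_s:=\frac{\rho c}{48}\,\alpha_{2s}\log s .$$

*Step 3: the noise.* We have $\gamma_s\to0$. Since (4) fails and $\alpha_t$ is monotone, $\sum\gamma_s^2=\infty$. Take independent $\varepsilon_s$ that, for large $s$, equal each of $\pm1/\gamma_s$ with probability $\sigma^2\gamma_s^2/2$, and are zero otherwise. Then Assumption 2 holds, and
$$\sum_sP(\gamma_s|\varepsilon_s|\ge1)=\infty. \tag{15}$$
For the particular stepsizes in the theorem, $\gamma_s\asymp s^{-1/2}\log^{1/4}s$. Take instead i.i.d. symmetric noise with $P(|\varepsilon_s|\ge u)\asymp u^{-2}\log^{-3/2}u$ as $u\to\infty$. Its variance is finite and can be scaled to $\sigma^2$. The terms of (15) are then of order $1/(s\log s)$, so (15) still holds.

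*Step 4: failure of convergence.* For independent symmetric random vectors $Z_s$ in a normed space, Lévy's inequality (Ledoux & Talagrand, 1991, Proposition 2.3) states that
$$P\big(\max_s\|Z_s\|>u\big)\le2P\Big(\Big\|\sum_sZ_s\Big\|>u\Big).$$
Apply it with $u=\frac12$, the maximum norm, and $Z_s=(G_{ts}\varepsilon_s)_{T\le t\le T'}$ for $s<T'$. For large $T$ and $T\le s\le T'/2$, Step 2 gives $\|Z_s\|\ge\gamma_s|\varepsilon_s|$. By (15) and the Borel–Cantelli lemma, the left side tends to $1$ as $T'\to\infty$.

Thus $P(\sup_{t\ge T}|x_t|>\frac12)\ge\frac12$ for every large $T$, and so $P(\limsup|x_t|\ge\frac12)\ge\frac12$. Part (a), applied to noise supported at the single time $s$, shows that $G_{ts}\to0$ as $t\to\infty$. Hence $\{\limsup|x_t|\ge\frac12\}$ is a tail event, and it has probability one. ∎

**Proof of Theorem 4(b).** Consider the quantity $\kappa\sigma^2+b^2-(\rho b+u)^2$. At $u=\kappa b/\rho$ it equals $\kappa(\sigma^2-b^2/\rho^2)>0$. Fix $u>\kappa b/\rho$ for which its value $\mu$ is still positive.

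We build a causal contraction $W$ row by row. At time $t$, put
$$H=I-W^{(t-1)\top}W^{(t-1)}\succeq0,\qquad y=(y_0,\dots,y_{t-1})^\top,\qquad\mathcal E_t=y^\top Hy,$$
with $\mathcal E_0=0$. If $\kappa\mathcal E_t\ge u^2$, append the row $(u\,y^\top H/\mathcal E_t,\ \rho)$ and set $u_t=u$. Otherwise append $(0,\rho)$ and set $u_t=0$.

In either case, Cauchy–Schwarz shows that the new row sends a vector $(z,z_t)$ to a number whose square is at most
$$\big(\sqrt{\kappa\,z^\top Hz}+\rho|z_t|\big)^2\le z^\top Hz+z_t^2 .$$
So $W^{(t)}$ is a contraction, and it is $\mathcal F_t$-measurable. Lemma 1 gives an adaptive model with gains $\kappa$, for which
$$v_t=\kappa y_t-\rho u_t,\qquad\mathcal E_{t+1}-\mathcal E_t=y_t^2-(\rho y_t+u_t)^2 .$$

The increments of $\mathcal E$ are bounded, and their conditional mean is $\kappa\sigma^2+g_t^2-(\rho g_t+u_t)^2$. If $u_t=0$, this is at least $\kappa\sigma^2$. If $u_t=u$, it is decreasing in $g_t$ on $[-b,b]$, so it is at least $\mu$. By the strong law for bounded martingale differences, $\mathcal E_t\to\infty$ almost surely.

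Eventually, therefore, $u_t=u$ and
$$x_{t+1}-x_t\ge\alpha_t(\rho u-\kappa b)-\kappa\alpha_t\varepsilon_t .$$
The series $\sum\alpha_t\varepsilon_t$ converges almost surely, while $\sum\alpha_t=\infty$. Hence $x_t\to\infty$. ∎

**Proof of Proposition 3.** Fix $T$ and put $z_T=1$. For $s=T-1,\dots,0$, define
$$w_s=\alpha\sum_{s\le t<T}F_{ts}z_{t+1},\qquad z_s=z_{s+1}-\lambda w_s .$$
Telescoping $z_tx_t$ and $z_t^2$ gives
$$x_T=z_0x_0-\sum_{s<T}w_s\varepsilon_s,\qquad1-z_0^2=2\lambda\sum_{s<T}z_{s+1}w_s-\lambda^2|w|^2 .$$
With $z^+=(z_1,\dots,z_T)$, we have $w=\alpha F^\top z^+$. Lemma 2 and the bound $|F^\top z^+|\ge(1-\rho)|z^+|$ give
$$\frac{|w|^2}{(1+\rho)\alpha}\le\sum_{s<T}z_{s+1}w_s\le\frac{|w|^2}{(1-\rho)\alpha}.$$
So $\operatorname{Var}x_T=\sigma^2|w|^2$ lies between $(1-z_0^2)V((1-\rho)\alpha)$ and $(1-z_0^2)V((1+\rho)\alpha)$. Finally, $z_0$ is the $T$-th noiseless iterate started from $1$. It tends to zero by Theorem 1. ∎
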